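\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[onehalfspacing]{setspace}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\setlist{noitemsep, topsep=1ex, parsep=1ex}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfx}{\mathbf{x}}
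\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\set}[2]{\left\lbrace #1 \, : \, #2 \right\rbrace}

\title{Generalized convexity of spectral functions on\\ FTvN and semi-FTvN systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jeong proved transfer principles for generalized convexity on Euclidean Jordan algebras and asked whether they extend to Fan-Theobald-von Neumann (FTvN) and semi-FTvN systems. We show that all of them extend, in both directions, to every FTvN system, under a semicontinuity assumption in infinite dimensions. On a semi-FTvN system of dimension at least two, each forward principle is equivalent to the Ky Fan inequality. We also determine exactly when semistrict quasiconvexity of a function invariant under a finite reflection group transfers without the quasiconvexity hypothesis of Jeong's theorem. It does so for all Euclidean Jordan algebras and all complete hyperbolic polynomials, but it fails on a three-dimensional FTvN system.
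\end{abstract}

\section{Introduction}

Many objective functions in conic optimization have the form $G = f \circ \lambda$, where $\lambda$ lists the eigenvalues of a matrix, or of an element of a Euclidean Jordan algebra, and $f$ is a symmetric function on $\R^n$. A \emph{transfer principle} decides a property of $G$ by looking only at $f$. The principle for convexity goes back to Davis \cite{davis}. On Euclidean Jordan algebras it is due to Baes \cite{baes}, who also treated quasiconvexity, and to Jeong and Gowda \cite{jg-sets}. Strict convexity was settled by Jeong and Sossa \cite{js}.

Recently, Jeong \cite[Theorems 3.3, 3.8, 3.11 and 3.12]{jeong} obtained two-sided principles on Euclidean Jordan algebras for quasiconvexity, its strict, semistrict and strong forms, (strict) pseudoconvexity, and strong convexity. The semistrict principle there assumes that $f$ or $G$ is quasiconvex, and the pseudoconvex ones assume differentiability on an open set. That paper closes by asking whether the principles extend to the FTvN systems of Gowda \cite{gowda} or to the semi-FTvN systems of Gowda and Sossa \cite{gs}.

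The closest results we know of outside Jordan algebras concern convex functions. Lewis \cite{lewis} treated normal decomposition systems, Bauschke, G\"uler, Lewis and Sendov \cite{bgls} treated hyperbolic polynomials, and Jeong and Gowda \cite{jg-transfer} treated FTvN systems with a finite-dimensional reduced system. The arguments of \cite{jeong} rely on Jordan frames, $T$-transformations and a gradient formula, none of which is part of the FTvN axioms.

In this paper we answer Jeong's question and remove the additional hypotheses. On an arbitrary FTvN system, we characterize each property studied in \cite{jeong} by conditions on the range of $\lambda$ alone (Theorem~\ref{thm:intrinsic}). Hence these properties transfer in both directions between FTvN systems with the same range. Pseudoconvex functions need not be differentiable, moduli are preserved, and infinite dimensions are allowed under a semicontinuity assumption that cannot be omitted. For semi-FTvN systems of dimension at least two, the Ky Fan inequality is necessary and sufficient for each principle in the direction from $f$ to $G$ (Theorem~\ref{thm:transfer}). This inequality can fail, which settles a point left open in \cite{gs}.

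Semistrict quasiconvexity alone is harder, because it does not imply Schur-convexity. For functions invariant under a finite reflection group, we show that its transfer is equivalent to a cancellation property of $\lambda$ (Theorem~\ref{thm:semistrict}). The property holds for all complete hyperbolic polynomials, for which we also decide when the converse principles hold (Theorem~\ref{thm:analytic}). In particular, the quasiconvexity hypothesis in \cite[Theorem 3.3(iii)]{jeong} can be deleted. On general FTvN systems it cannot (Example~\ref{ex:moreau}).

Section 2 collects the facts we need on eigenvalue maps, reflection groups and generalized convex functions. Section 3 contains the transfer principles and the examples showing their limits. Section 4 records two remaining questions.

\section{Preliminaries}

All spaces are nonzero real inner product spaces, of any dimension unless stated otherwise. We write $\conv S$ and $\aff S$ for the convex and affine hulls of $S$. The \emph{direction space} of $S$ is the linear span of $S - S$.

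\subsection{FTvN and semi-FTvN systems}

A triple $(\V, \W, \lambda)$ with $\lambda : \V \to \W$ is a \emph{semi-FTvN system} if
\[ \norm{\lambda(\bfx)} = \norm{\bfx} \quad \text{and} \quad \ip{\bfx}{\bfy} \leq \ip{\lambda(\bfx)}{\lambda(\bfy)} \qquad (\bfx, \bfy \in \V). \]
When the inequality is an equality, $\bfx$ and $\bfy$ \emph{strongly commute}. The \emph{orbit} of $\bfy$ is $[\bfy] = \lambda^{-1}(\lambda(\bfy))$. The system is an \emph{FTvN system} if, for each $\bfx \in \V$, every orbit contains an element that strongly commutes with $\bfx$. The next two propositions are essentially contained in \cite{gowda, gj, gs}; we give the short proofs.

\begin{proposition} \label{prop:basic}
In a semi-FTvN system, $\norm{\lambda(\bfx) - \lambda(\bfy)} \leq \norm{\bfx - \bfy}$, with equality if and only if $\bfx$ and $\bfy$ strongly commute. In that case $\lambda(s\bfx + t\bfy) = s\lambda(\bfx) + t\lambda(\bfy)$ for all $s, t \geq 0$. In particular, $\lambda$ is positively homogeneous.
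\end{proposition}

\begin{proof}
Expanding the squares gives the first assertion. For the second, put $\bfz = s\bfx + t\bfy$ and $w = s\lambda(\bfx) + t\lambda(\bfy)$. Then $\norm{w} = \norm{\bfz} = \norm{\lambda(\bfz)}$ and $\ip{\lambda(\bfz)}{w} \geq \ip{\bfz}{\bfz}$, so $\lambda(\bfz) = w$. For homogeneity, take $\bfy = \bfx$.
\end{proof}

If $K$ is the range of the eigenvalue map of an FTvN system and $u, v \in K$, we write
\[ u \prec v \quad \text{if} \quad \ip{\omega}{u} \leq \ip{\omega}{v} \text{ for all } \omega \in K. \]

\begin{proposition} \label{prop:ftvn}
Let $(\V, \W, \lambda)$ be an FTvN system with range $K$. Then $K$ is a convex cone and the \emph{Ky Fan inequality}
\begin{equation} \label{eq:kyfan}
\lambda(\bfx + \bfy) \prec \lambda(\bfx) + \lambda(\bfy) \qquad (\bfx, \bfy \in \V)
\end{equation}
holds. If $\lambda(\bfx) \prec \lambda(\bfy)$, then $\bfx$ lies in the closure of $\conv [\bfy]$, and in $\conv [\bfy]$ itself when $\dim \V < \infty$.
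\end{proposition}

\begin{proof}
Any two points of $K$ have strongly commuting preimages, so $K$ is a convex cone by Proposition~\ref{prop:basic}. For $\omega \in K$, the function $\ip{\omega}{\lambda(\cdot)}$ is the support function of $\lambda^{-1}(\omega)$, which gives \eqref{eq:kyfan}. If $\lambda(\bfx) \prec \lambda(\bfy)$, then
\[ \ip{\bfc}{\bfx} \leq \ip{\lambda(\bfc)}{\lambda(\bfy)} = \sup_{\bfz \in [\bfy]} \ip{\bfc}{\bfz} \qquad (\bfc \in \V). \]
As $[\bfy]$ is bounded, the inequality between the outer terms extends to all $\bfc$ in the completion of $\V$, and the separation theorem applies. In finite dimensions, $\conv[\bfy]$ is compact.
\end{proof}

We now fix the setting of the transfer principles. Let $(\U, \W, \nu)$ be an FTvN system with range $K$, called the \emph{reference system}. A semi-FTvN system $(\V, \W, \lambda)$ is \emph{over} it if $\lambda(\V) \subseteq K$. For such a system, $\prec$ and \eqref{eq:kyfan} always refer to $K$. Given $D \subseteq K$ and $\varphi : D \to \R$, we use throughout the notation
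\begin{equation} \label{eq:notation}
f = \varphi \circ \nu \ \text{ on } \ Q = \nu^{-1}(D), \qquad G = \varphi \circ \lambda \ \text{ on } \ C = \lambda^{-1}(D).
\end{equation}
We call $\varphi$ \emph{regular} if it is lower semicontinuous and $D$ is open or closed relative to $K$.

The reduced systems of \cite{gj, jg-transfer} are reference systems with $\U = \W$. The main examples come from a finite reflection group $\Gamma$ on a finite-dimensional space $\W$. Let $r_j$, $j \in I$, be a system of simple roots, let $s_j$ be the reflection in $r_j^\perp$, and let
\[ K = \set{u \in \W}{\ip{u}{r_j} \geq 0 \text{ for all } j \in I}. \]
We use the following standard facts \cite[Chapter 1]{humphreys}. The $r_j$ are linearly independent. Each orbit $\Gamma p$ meets $K$ in exactly one point $p^\downarrow$, and $p^\downarrow - p$ is a nonnegative combination of the $r_j$. For $J \subseteq I$, the same holds for the group $\Gamma_J$ generated by $\set{s_j}{j \in J}$, with simple roots $r_j$, $j \in J$.

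It follows that $\nu(p) = p^\downarrow$ defines an FTvN system on $\U = \W$. A system over it is said to be \emph{over $\Gamma$}. In this case $f$ in \eqref{eq:notation} is an arbitrary $\Gamma$-invariant function and $G = f \circ \lambda$. By Farkas' lemma, $u \prec v$ if and only if $v - u$ is a nonnegative combination of the $r_j$. For the symmetric group on $\R^n$, this is the usual majorization.

Make $I$ a graph by joining distinct $i, j$ when $\ip{r_i}{r_j} \neq 0$. Let $\W_J$ be the span of $\set{r_j}{j \in J}$ and $\pi_J$ the orthogonal projection onto it. Then $\W_J$ is the orthogonal sum of the $\W_B$ over the connected components $B$ of $J$.

\begin{proposition} \label{prop:reflection}
Let $J \subseteq I$ and $p \in \W$.
\begin{itemize}
\item[$(i)$] Suppose $\omega \in K$ and $J = \set{j}{\ip{\omega}{r_j} = 0}$. If $\ip{\omega}{p} = \ip{\omega}{p^\downarrow}$, then $p^\downarrow \in \Gamma_J p$.
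\item[$(ii)$] If $B$ is a component of $J$, then $\pi_B$ commutes with $\Gamma_J$. If also $\pi_B p \neq 0$, then the direction space of $\Gamma_J p$ contains $\W_B$.
\item[$(iii)$] If $p, w \in K$ and $w - p = \sum_{j \in J} \tau_j r_j$ with all $\tau_j > 0$, then $\conv(\Gamma_J w)$ is a neighborhood of $p$ in $p + \W_J$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ Choose $q \in \Gamma_J p$ with $\ip{q}{r_j} \geq 0$ for $j \in J$. Since $\Gamma_J$ fixes $\omega$, the point $q$ maximizes $\ip{\omega}{\cdot}$ on $\Gamma p$. For $j \notin J$, the inequality $\ip{\omega}{s_j q} \leq \ip{\omega}{q}$ gives $\ip{q}{r_j} \geq 0$. Thus $q = p^\downarrow$.

$(ii)$ Each $s_j$ with $j \in J$ preserves $\W_B$, which proves the first assertion. The direction space is $\Gamma_J$-invariant. For some $j \in B$, it contains $s_j p - p \neq 0$, and hence $r_j$. Whenever it contains $r_j$, it contains $s_i r_j - r_j$, and hence $r_i$, for every neighbor $i \in B$ of $j$. Since $B$ is connected, the assertion follows.

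$(iii)$ Note that $\Gamma_J w \subseteq p + \W_J$. Given $0 \neq c \in \W_J$, choose $\gamma \in \Gamma_J$ such that the numbers $\ip{\gamma c}{r_j}$, $j \in J$, are nonnegative. They are not all zero, so
\[ \ip{c}{p} \leq \ip{\gamma c}{p} < \ip{\gamma c}{w} = \ip{c}{\gamma^{-1} w}. \]
The separation theorem in $p + \W_J$ completes the proof.
\end{proof}

\begin{definition}
A semi-FTvN system over $\Gamma$ is \emph{analytic} if $t \mapsto \theta(\lambda(\bfy + t\bfx))$ is real analytic on $\R$ for all $\bfx, \bfy \in \V$ and every $\Gamma$-invariant polynomial $\theta$ on $\W$.
\end{definition}

\begin{example} \label{ex:hyperbolic}
A homogeneous polynomial $\chi$ of degree $n$ on a finite-dimensional space $\V$ is \emph{hyperbolic} with respect to $\bfe$ if $\chi(\bfe) \neq 0$ and $t \mapsto \chi(t\bfe - \bfx)$ has only real roots for every $\bfx$. Let $\lambda(\bfx) \in \R^n$ list these roots in decreasing order. The polynomial is \emph{complete} if $\lambda(\bfx) = 0$ only for $\bfx = 0$. In that case $\norm{\lambda(\cdot)}$ is a Euclidean norm, and with it $(\V, \R^n, \lambda)$ is a semi-FTvN system over the symmetric group that satisfies \eqref{eq:kyfan}; see \cite[Sections 3 and 4]{bgls}. It need not be an FTvN system \cite{gs}. It is analytic, because the elementary symmetric functions of $\lambda(\bfx)$ are polynomials in $\bfx$. A Euclidean Jordan algebra with the trace inner product is the case $\chi = \det$.

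Likewise, the singular values of rectangular matrices form an analytic FTvN system over the group of signed permutations.
\end{example}

\subsection{Generalized convex functions}

For a real function $G$ on a convex set, let
\[ G'(\bfx; \bfd) = \limsup_{t \downarrow 0} \frac{G(\bfx + t\bfd) - G(\bfx)}{t}. \]

\begin{definition} \label{def:properties}
Let $G$ be a real function on a convex set $C$. The conditions below are required for all distinct $\bfx, \bfy \in C$ and all $\alpha \in (0,1)$, with $\bfz = (1-\alpha)\bfx + \alpha\bfy$.
\begin{itemize}
\item[(a)] $G$ is \emph{convex} if $G(\bfz) \leq (1-\alpha)G(\bfx) + \alpha G(\bfy)$, and \emph{quasiconvex} if $G(\bfz) \leq \max\{G(\bfx), G(\bfy)\}$.
\item[(b)] $G$ is \emph{strictly} (quasi)convex if the respective inequality is strict. For $\mu > 0$, it is \emph{$\mu$-strongly} (quasi)convex if $\frac{\mu}{2}\alpha(1-\alpha)\norm{\bfx - \bfy}^2$ can be subtracted from the right side.
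\item[(c)] $G$ is \emph{semistrictly quasiconvex} if $G(\bfx) < G(\bfy)$ implies $G(\bfz) < G(\bfy)$. It is \emph{explicitly quasiconvex} if it is both quasiconvex and semistrictly quasiconvex.
\item[(d)] $G$ is \emph{pseudoconvex} if it is quasiconvex and $G(\bfy) < G(\bfx)$ implies $G'(\bfx; \bfy - \bfx) < 0$. It is \emph{strictly pseudoconvex} if it is quasiconvex and the same conclusion follows from $G(\bfy) \leq G(\bfx)$.
\end{itemize}
\end{definition}

The use of Dini derivatives in (d) follows Diewert \cite{diewert}. For a differentiable function on an open convex set, either implication in (d) already forces quasiconvexity \cite[Chapter 3]{cm}, so (d) agrees with the definitions in \cite{jeong}. A semistrictly quasiconvex function is quasiconvex if it is lower semicontinuous, but not in general \cite{karamardian}.

We call the nine properties in Definition~\ref{def:properties} other than semistrict quasiconvexity \emph{standard}. They include all the properties transferred in \cite{jeong}, and each implies quasiconvexity. When a standard property $\PP$ is under discussion, $\mu$ denotes its modulus, with $\mu = 0$ unless $\PP$ is one of the two strong properties. Saying that a function has one of the ten properties includes saying that its domain is convex.

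\section{Transfer principles for generalized convexity}

We begin with a Jensen inequality for points on a sphere. For a symmetric function and the permutations of one vector, it was obtained by $T$-transformations in the proof of \cite[Theorem 3.12]{jeong}. No symmetry is needed.

\begin{lemma} \label{lem:sphere}
Let $G : C \to \R$ be $\mu$-strongly quasiconvex, or quasiconvex with $\mu = 0$. Let $S \subseteq C$ be a finite set whose points all have norm $\rho$. Then
\[ G(\bfx) \leq \max_S G - \frac{\mu}{2}\big(\rho^2 - \norm{\bfx}^2\big) \qquad (\bfx \in \conv S). \]
\end{lemma}

\begin{proof}
We use induction on $d = \dim \aff S$, the case $d = 0$ being clear. Every proper face of $\conv S$ is the convex hull of a subset of $S$, so the inequality holds on the relative boundary.

Let $\bfx$ be a relative interior point. For a unit vector $\bfe$ in the direction space of $S$, let $\bfa(\bfe)$ be the point where the ray $\bfx + \R_+\bfe$ meets the relative boundary. There is an $\bfe$ with $\norm{\bfa(\bfe)} = \norm{\bfa(-\bfe)}$. Indeed, for $d = 1$ both points belong to $S$, while for $d \geq 2$ the difference of the two norms is an odd continuous function on a connected sphere. Write $\bfa, \bfb$ for these two points and $\bfx = (1-\alpha)\bfa + \alpha\bfb$. Then $\alpha(1-\alpha)\norm{\bfa - \bfb}^2 = \norm{\bfa}^2 - \norm{\bfx}^2$, and therefore
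\[ G(\bfx) \leq \max\{G(\bfa), G(\bfb)\} - \frac{\mu}{2}\big(\norm{\bfa}^2 - \norm{\bfx}^2\big) \leq \max_S G - \frac{\mu}{2}\big(\rho^2 - \norm{\bfx}^2\big). \qedhere \]
\end{proof}

For a standard property $\PP$, we say that $\varphi : D \to \R$ is \emph{$\PP$-admissible} if it has $\PP$ and, for all $u \in K$ and $v \in D$,
\begin{equation} \label{eq:admissible}
u \prec v \implies u \in D \ \text{ and } \ \varphi(u) \leq \varphi(v) - \frac{\mu}{2}\big(\norm{v}^2 - \norm{u}^2\big).
\end{equation}
This notion involves only the cone $K$. The first part of the next proof follows the majorization argument of \cite{jeong}.

\begin{lemma} \label{lem:lift}
Let $(\V, \W, \lambda)$ be a semi-FTvN system over a reference system, and suppose that it satisfies \eqref{eq:kyfan}. If $\PP$ is standard and $\varphi$ is $\PP$-admissible, then $G$ has $\PP$.
\end{lemma}

\begin{proof}
Take distinct $\bfx, \bfy \in C$ and $\alpha \in (0,1)$. Put $u = \lambda(\bfx)$, $v = \lambda(\bfy)$, $\bfz = (1-\alpha)\bfx + \alpha\bfy$ and $w = (1-\alpha)u + \alpha v$. Then $\lambda(\bfz) \prec w \in D$ and
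\begin{equation} \label{eq:norms}
\norm{w}^2 - \norm{\bfz}^2 = \alpha(1-\alpha)\big(\norm{\bfx - \bfy}^2 - \norm{u - v}^2\big) \geq 0.
\end{equation}
By \eqref{eq:admissible}, $\bfz \in C$ and
\[ G(\bfz) \leq \varphi(w) - \frac{\mu}{2}\alpha(1-\alpha)\big(\norm{\bfx - \bfy}^2 - \norm{u - v}^2\big). \]
Since $\alpha$ is arbitrary, we also get $G'(\bfx; \bfy - \bfx) \leq \varphi'(u; v - u)$. These two inequalities carry the defining condition of $\PP$ from the pair $u, v$ to the pair $\bfx, \bfy$, except when $\PP$ is one of the three strict properties and $u = v$.

In that case $p = \lambda(\bfz)$ satisfies $p \prec u$ and $\varphi(p) \leq \varphi(u)$, while $p \neq u$ by \eqref{eq:norms}. If $\varphi$ is strictly convex or strictly quasiconvex, then $p \prec (p+u)/2$ gives
\[ G(\bfz) = \varphi(p) \leq \varphi\Big(\frac{p+u}{2}\Big) < \varphi(u) = G(\bfx) = G(\bfy). \]
If $\varphi$ is strictly pseudoconvex, the case already treated applies to the pair $\bfx, \bfz$. It gives $\alpha G'(\bfx; \bfy - \bfx) = G'(\bfx; \bfz - \bfx) < 0$.
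\end{proof}

\begin{theorem} \label{thm:intrinsic}
Let $(\V, \W, \lambda)$ be an FTvN system with range $K$, let $D \subseteq K$, and let $\varphi : D \to \R$. Assume that $\dim \V < \infty$ or that $\varphi$ is regular. Then, for every standard property $\PP$, the function $G = \varphi \circ \lambda$ has $\PP$ if and only if $\varphi$ is $\PP$-admissible.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:ftvn} and Lemma~\ref{lem:lift}, with the system serving as its own reference system.

Suppose $G$ has $\PP$. Any $u, v \in D$ have strongly commuting preimages. By Proposition~\ref{prop:basic}, $\lambda$ maps the segment between them affinely and isometrically onto $[u, v]$. Hence $D$ is convex and $\varphi$ has $\PP$.

To prove \eqref{eq:admissible}, let $u = \lambda(\bfx) \prec v = \lambda(\bfy) \in D$. By Proposition~\ref{prop:ftvn}, there are $\bfx_k \in \conv[\bfy] \subseteq C$ converging to $\bfx$. Lemma~\ref{lem:sphere} yields
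\[ G(\bfx_k) \leq \varphi(v) - \frac{\mu}{2}\big(\norm{v}^2 - \norm{\bfx_k}^2\big). \]
In finite dimensions we take $\bfx_k = \bfx$ and are done. If $\varphi$ is regular, lower semicontinuity gives the conclusion once we know that $u \in D$. This is clear when $D$ is closed in $K$. When $D$ is open in $K$, nonexpansiveness of $\lambda$ gives an open ball $N$ about the origin with $[\bfy] + N \subseteq C$. As $C$ is convex, $\bfx \in \conv[\bfy] + N \subseteq C$.
\end{proof}

\begin{theorem} \label{thm:transfer}
Let $(\V, \W, \lambda)$ be a semi-FTvN system over a reference system $(\U, \W, \nu)$ with range $K$. Let $\PP$ be a standard property, and let $f$ and $G$ be as in \eqref{eq:notation}.
\begin{itemize}
\item[$(i)$] Suppose \eqref{eq:kyfan} holds, and that $\dim \U < \infty$ or $\varphi$ is regular. If $f$ has $\PP$, then so does $G$.
\item[$(ii)$] Suppose $(\V, \W, \lambda)$ is an FTvN system with range $K$, and that $\U$ and $\V$ are finite-dimensional or $\varphi$ is regular. Then $G$ has $\PP$ if and only if $f$ has $\PP$.
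\item[$(iii)$] Suppose $\dim \V \geq 2$ and $\PP$ passes from $f$ to $G$ for every continuous $\varphi : K \to \R$. Then \eqref{eq:kyfan} holds.
\end{itemize}
\end{theorem}

\begin{proof}
For $(i)$, apply Theorem~\ref{thm:intrinsic} to the reference system and then use Lemma~\ref{lem:lift}. For $(ii)$, apply Theorem~\ref{thm:intrinsic} to both systems.

$(iii)$ Fix $\omega \in K$ and put $H_s(\bfx) = \ip{\omega}{\lambda(\bfx)} + s\norm{\bfx}$ for $s \geq 0$. For $k > 0$, let
\[ \varphi(u) = k\big(\ip{\omega}{u} + s\norm{u}\big) + \frac{\mu+1}{2}\norm{u}^2. \]
By Proposition~\ref{prop:ftvn}, $f$ is $(\mu+1)$-strongly convex, so it has $\PP$. Thus $G/k$ is quasiconvex. Letting $k \to \infty$ shows that $H_s$ is quasiconvex. It is also continuous and positively homogeneous.

Suppose $H_s(\bfx)$ and $H_s(\bfy)$ are nonzero and have the same sign. The point $(\bfx + \bfy)/(|H_s(\bfx)| + |H_s(\bfy)|)$ is a convex combination of $\bfx/|H_s(\bfx)|$ and $\bfy/|H_s(\bfy)|$, so $H_s(\bfx + \bfy) \leq H_s(\bfx) + H_s(\bfy)$. Hence $H_s$ is convex near every point where it does not vanish.

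Now let $s > 0$ and $\bfx \neq 0$. At least one of $H_s(\bfx)$ and $H_0(\bfx)$ is nonzero, and in either case $H_s = H_0 + s\norm{\cdot}$ is convex near $\bfx$. Therefore $H_s$ is convex on every segment that avoids the origin. Since $\dim \V \geq 2$, every segment is a limit of such segments, so $H_s$ is convex. Letting $s \downarrow 0$ shows that $H_0$ is sublinear. As $\omega$ was arbitrary, \eqref{eq:kyfan} holds.
\end{proof}

Gowda and Sossa \cite{gs} left open whether $\ip{\omega}{\lambda(\cdot)}$ is sublinear for $\omega \in \lambda(\V)$ in every semi-FTvN system. The first example below shows that it need not be. The second shows that regularity cannot be omitted in infinite dimensions.

\begin{example}
On $\V = \W = \R^2$, let $\lambda(\bfx) = (|x_1|, |x_2|)$ if $x_2 \geq 0$, and let $\lambda(\bfx)$ be the decreasing rearrangement of $(|x_1|, |x_2|)$ if $x_2 \leq 0$. The two formulas agree when $x_2 = 0$, and each is nonexpansive. Thus $\lambda$ is nonexpansive and norm-preserving, which makes it a semi-FTvN system. Its range is the cone $K = \R^2_+$ of the group of sign changes. The second coordinate of $\lambda$ vanishes at $(1,0)$ and $(0,-1)$ but equals $1$ at their sum. So \eqref{eq:kyfan} fails, and with it the transfer principle for each standard property.
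\end{example}

\begin{example}
Let $\U = \W$ be real $\ell^2$, and let $\V$ be complex $\ell^2$ with its real inner product. Let $\nu$ and $\lambda$ take absolute values coordinatewise. These are FTvN systems with the same range $K$. For $u \in K$, put $\varphi(u) = 0$ if the sequence $(2^k u_k)$ takes finitely many values, and $\varphi(u) = 1$ otherwise. The zero set of $f$ is a linear subspace, so $f$ is quasiconvex. But $G$ vanishes at $(2^{-k})$ and $(2^{-k}e^{i/k})$ and equals $1$ at their midpoint.
\end{example}

Pseudoconvexity in the classical sense includes differentiability. The next result shows that this transfers as well.

\begin{proposition} \label{prop:differentiable}
Let $(\V, \W, \lambda)$ be a semi-FTvN system satisfying \eqref{eq:kyfan} over a reference system on a Hilbert space $\U$. If $Q$ is open and $f$ is quasiconvex and Fr\'echet differentiable, then $\varphi$ is regular, $C$ is open, and $G$ is Fr\'echet differentiable.
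\end{proposition}

\begin{proof}
Let $u = \nu(\bfa) \in D$, $\bfc = \nabla f(\bfa)$ and $g = \nu(\bfc)$. Quasiconvexity gives $\ip{\bfc}{\bfa' - \bfa} \leq 0$ for $\bfa' \in [\bfa]$. Hence $\bfa$ and $\bfc$ strongly commute, and $\nu(\bfa + \bfc) = u + g$. Given $v \in K$, choose $\bfb \in \nu^{-1}(v)$ with $\ip{\bfa + \bfc}{\bfb} = \ip{u + g}{v}$. Then $\bfb$ strongly commutes with both $\bfa$ and $\bfc$, so $\norm{\bfb - \bfa} = \norm{v - u}$ and $\ip{\bfc}{\bfb - \bfa} = \ip{g}{v - u}$. It follows that $D$ is open in $K$ and
\begin{equation} \label{eq:expansion}
\varphi(v) = \varphi(u) + \ip{g}{v - u} + o(\norm{v - u}).
\end{equation}
Thus $\varphi$ is regular and $C$ is open. Since $\lambda$ is nonexpansive, it remains to show that the Lipschitz convex function $H = \ip{g}{\lambda(\cdot)}$ is differentiable at each $\bfx \in \lambda^{-1}(u)$.

For $t > 0$, put $v_t = \nu(\bfa - t\bfc)$ and $\eta_t = g + (v_t - u)/t$. We have $\norm{v_t - u} \leq t\norm{g}$ and $\varphi(v_t) = \varphi(u) - t\norm{g}^2 + o(t)$. By \eqref{eq:expansion},
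\[ \norm{\eta_t}^2 \leq 2\norm{g}^2 + \frac{2}{t}\ip{g}{v_t - u} \to 0 \quad \text{as } t \downarrow 0. \]
For $\bfd \in \V$, let $\delta = \lambda(\bfx + \bfd) + \lambda(\bfx - \bfd) - 2u$. Then $\norm{\delta} \leq 2\norm{\bfd}$, and $\ip{v_t}{\delta} \geq 0$ by \eqref{eq:kyfan}. Also, $\ip{u}{\lambda(\bfx \pm \bfd)} \leq \frac12(\norm{\bfx}^2 + \norm{\bfx \pm \bfd}^2)$ gives $\ip{u}{\delta} \leq \norm{\bfd}^2$. Let the bounded linear functional $\ell$ be a subgradient of $H$ at $\bfx$. Then
\[ 0 \leq H(\bfx + \bfd) - H(\bfx) - \ell(\bfd) \leq \ip{g}{\delta} \leq 2\norm{\eta_t}\norm{\bfd} + \frac{1}{t}\norm{\bfd}^2. \]
Divide by $\norm{\bfd}$, let $\bfd \to 0$, and then let $t \downarrow 0$.
\end{proof}

We turn to semistrict quasiconvexity without any further hypothesis. Here \eqref{eq:admissible} is no longer available.

\begin{example} \label{ex:spike}
On $\R^3$, let $f(u) = u_1^\downarrow$ if $u_1^\downarrow < 0$ and $f(u) = 1 + u_1^\downarrow$ if $u_1^\downarrow > 0$. When $u_1^\downarrow = 0$, let $f(u) = 1$ if $u_2^\downarrow = u_3^\downarrow$, and $f(u) = 0$ otherwise. Semistrict quasiconvexity could fail only on a segment along which $u_1^\downarrow = 0$. Such a segment lies in a facet of $-\R^3_+$, where $f$ is the characteristic function of the intersection with a line. Hence $f$ is semistrictly quasiconvex. It is neither quasiconvex nor Schur-convex, since $f(0,-2,-2) = 1$ and $f(0,-1,-3) = 0$.
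\end{example}

The following lemma takes the place of Lemma~\ref{lem:sphere}.

\begin{lemma} \label{lem:semistrict}
Let $f : Q \to \R$ be semistrictly quasiconvex, and let $S \subseteq Q$ be a finite set on which $f$ is not constant. Put $\beta = \max_S f$ and $S_\beta = \set{a \in S}{f(a) = \beta}$. Let $T$ be a nonempty subset of the relative interior $\Omega$ of $\conv S$ on which $f$ is constant. If $\aff(T \cup S_\beta) = \aff S$, then $f < \beta$ on $T$.
\end{lemma}

\begin{proof}
We first show that $E = \set{q \in \conv S}{f(q) < \beta}$ is dense in $\conv S$. Let $q \in E$ and $a \in S$ be distinct. If $f(q) \neq f(a)$, the open segment $(q, a)$ lies in $E$. If $f(q) = f(a)$, at most one of its points lies outside $E$. Indeed, if $q, m_1, m_2, a$ occur in this order and $m_1, m_2 \notin E$, then the segment $[q, m_2]$ gives $f(m_1) < f(m_2)$, while $[m_1, a]$ gives the reverse. Hence the closure of $E$ contains $[q, a]$ for each of its points $q$ and each $a \in S$. As $E$ is nonempty, its closure is $\conv S$.

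Now suppose $f \geq \beta$ on $T$. Choose an affine basis $p_0, \ldots, p_d$ of $\aff S$, taking first an affine basis of $\aff T$ from $T$ and then points of $S_\beta$. Then $f(p_0) \geq \cdots \geq f(p_d) \geq \beta$. Define $O_0 = \{p_0\}$ and
\[ O_{k} = \Omega \cap \set{p_{k} + s(q - p_{k})}{q \in O_{k-1},\ s > 1} \qquad (1 \leq k \leq d). \]
By induction, $O_k$ is a nonempty relatively open subset of $\aff\{p_0, \ldots, p_k\}$. We claim that $f \geq f(p_k)$ on $O_k$. This is clear for $k = 0$. If $q' \in O_k$ with $k \geq 1$, then $(p_k, q')$ contains a point $q \in O_{k-1}$, and $f(q) \geq f(p_{k-1}) \geq f(p_k)$ by induction. Semistrict quasiconvexity therefore excludes $f(q') < f(p_k)$. This proves the claim. Thus $O_d$ is a nonempty open subset of $\Omega$ disjoint from $E$, a contradiction.
\end{proof}

From now on we work over a finite reflection group $\Gamma$. For a nonempty connected set $B \subseteq I$, let $\partial B$ be the set of vertices outside $B$ that have a neighbor in $B$. Let $\omega_B \in \W_I$ be the vector with $\ip{\omega_B}{r_j} = 1$ for $j \in \partial B$ and $\ip{\omega_B}{r_j} = 0$ for all other $j$. Then $\omega_B \in K$, and $B$ is a component of $I \setminus \partial B$. By Proposition~\ref{prop:reflection}$(i)$ and $(ii)$,
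\begin{equation} \label{eq:face}
\ip{\omega_B}{p} = \ip{\omega_B}{p^\downarrow} \implies \norm{\pi_B p} = \norm{\pi_B p^\downarrow} \qquad (p \in \W).
\end{equation}

\begin{definition}
A semi-FTvN system over $\Gamma$ has the \emph{cancellation property} if, for every nonempty connected $B \subseteq I$ and all $\bfx, \bfy \in \V$, the conditions
\begin{equation} \label{eq:cancel}
\ip{\omega_B}{\lambda(\bfx + \bfy)} = \ip{\omega_B}{\lambda(\bfx) + \lambda(\bfy)} \quad \text{and} \quad \pi_B\lambda(\bfy) = \pi_B\lambda(\bfx + \bfy) = 0
\end{equation}
imply $\pi_B\lambda(\bfx) = 0$.
\end{definition}

For the symmetric group, and under \eqref{eq:kyfan}, this reads as follows. Let $k < l$, and suppose that the sums of the $k-1$ largest and of the $l$ largest eigenvalues are both additive on the pair $\bfx, \bfy$. If $\lambda_k = \cdots = \lambda_l$ holds for $\bfy$ and for $\bfx + \bfy$, then it holds for $\bfx$.

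\begin{lemma} \label{lem:segment}
Assume \eqref{eq:kyfan} and \eqref{eq:cancel}, and put $H = \ip{\omega_B}{\lambda(\cdot)}$. Then $H(s\bfy + t\bfx) = sH(\bfy) + tH(\bfx)$ for $s, t \geq 0$, and $\pi_B\lambda(\bfy + t\bfx) = 0$ for $t \in [0,1]$.
\end{lemma}

\begin{proof}
The sublinear function $H$ meets its chord at the midpoint of $[\bfx, \bfy]$, so it is affine on this segment. This gives the first assertion. For $t \in [0,1]$ and $q = \lambda(\bfy + t\bfx)$, inequality \eqref{eq:kyfan} gives
\[ (1-t)\lambda(\bfy) + t\lambda(\bfx + \bfy) - q = \sum_{j \in I} \tau_j r_j, \qquad \tau_j \geq 0. \]
Pairing with $\omega_B$ shows that $\tau_j = 0$ on $\partial B$. Hence $\pi_B q = -\sum_{j \in B}\tau_j r_j$, and so $\norm{\pi_B q}^2 = -\sum_{j \in B}\tau_j\ip{q}{r_j} \leq 0$.
\end{proof}

\begin{theorem} \label{thm:semistrict}
For a semi-FTvN system over $\Gamma$ that satisfies \eqref{eq:kyfan}, the following are equivalent:
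\begin{itemize}
\item[$(a)$] $G = f \circ \lambda$ is semistrictly quasiconvex for every $\Gamma$-invariant convex set $Q$ and every $\Gamma$-invariant semistrictly quasiconvex $f : Q \to \R$.
\item[$(b)$] The system has the cancellation property.
\end{itemize}
\end{theorem}

\begin{proof}
$(b) \Rightarrow (a)$. Theorem~\ref{thm:transfer}$(i)$, applied to a constant function, shows that $C$ is convex. Take $\bfx, \bfy \in C$ with $G(\bfx) < G(\bfy) = \beta$, and $\alpha \in (0,1)$. Put
\[ u = \lambda(\bfx), \quad v = \lambda(\bfy), \quad w = (1-\alpha)u + \alpha v, \quad p = \lambda\big((1-\alpha)\bfx + \alpha\bfy\big). \]
Since $p \prec w$, there is a possibly empty set $J \subseteq I$ with $w - p = \sum_{j \in J}\tau_j r_j$ and all $\tau_j > 0$. We will apply Lemma~\ref{lem:semistrict} with
\[ S = \Gamma_J u \cup \Gamma_J v, \qquad S_\beta = \Gamma_J v, \qquad T = \Gamma_J p. \]

Let $L = \W_J + \R(u - v)$, so that $S \subseteq p + L$. The set $\conv S$ contains $\Gamma_J w$. By Proposition~\ref{prop:reflection}$(iii)$, it contains a neighborhood of $p$ in $p + \W_J$. If $L \neq \W_J$, then $p + \W_J = w + \W_J$ is a hyperplane of $p + L$ with $u$ and $v$ strictly on opposite sides. In either case, $\aff S = p + L$ and $p$ is a relative interior point of $\conv S$. By $\Gamma_J$-invariance, so is every point of $T$.

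Let $L'$ be the direction space of $T \cup S_\beta$, and let $B$ be a component of $J$. As $\partial B$ is disjoint from $J$, we have $\ip{\omega_B}{w - p} = 0$. If $\pi_B v = \pi_B p = 0$, then cancellation for the pair $(1-\alpha)\bfx, \alpha\bfy$ gives $\pi_B u = 0$. This is impossible, because $\pi_B(w - p) = \sum_{j \in B}\tau_j r_j \neq 0$. Thus $\pi_B v \neq 0$ or $\pi_B p \neq 0$, and Proposition~\ref{prop:reflection}$(ii)$ gives $\W_B \subseteq L'$. Consequently $\W_J \subseteq L'$. Moreover, $L'$ contains $p - v \in (1-\alpha)(u - v) + \W_J$. Hence $L' = L$, and Lemma~\ref{lem:semistrict} yields $f(p) < \beta$.

$(a) \Rightarrow (b)$. Suppose \eqref{eq:cancel} holds but $\pi_B\lambda(\bfx) \neq 0$. Let
\[ h(p) = \ip{\omega_B}{p^\downarrow} = \max_{\gamma \in \Gamma}\ip{\gamma\omega_B}{p}, \qquad H = h \circ \lambda. \]
We first find $\bfx', \bfy'$, a point $\bfz'$ strictly between them, and $c \in \R$ such that
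\begin{equation} \label{eq:triple}
H(\bfx') = H(\bfy') = H(\bfz') = c, \qquad \pi_B\lambda(\bfx') \neq 0 = \pi_B\lambda(\bfy') = \pi_B\lambda(\bfz').
\end{equation}
If $\omega_B = 0$, take $\bfx$, $\bfy$ and their midpoint. Assume $\omega_B \neq 0$. The vector $\sum_\gamma \gamma\omega_B \in \W_I$ is fixed by $\Gamma$, so it is zero. Hence $h(p) \geq 0$, with equality only if $p \perp \Gamma\omega_B$. Proposition~\ref{prop:reflection}$(ii)$, applied to the component of $I$ containing $B$, shows that the span of $\Gamma\omega_B$ contains $\W_B$. Therefore $H(\bfx) > 0$. By Lemma~\ref{lem:segment}, we may replace $(\bfx, \bfy)$ with $(\bfx/2, \bfy + \bfx/2)$, and so assume that $H(\bfy) > 0$ too. Dividing each of $\bfx$, $\bfy$ and $\bfx + \bfy$ by its value under $H$ gives \eqref{eq:triple} with $c = 1$.

Define a $\Gamma$-invariant function on $\W$ by
\[ f(p) = \begin{cases}
h(p) - c & \text{if } h(p) < c, \\
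0 & \text{if } h(p) = c \text{ and } \pi_B p^\downarrow \neq 0, \\
1 & \text{if } h(p) = c \text{ and } \pi_B p^\downarrow = 0, \\
1 + h(p) - c & \text{if } h(p) > c.
\end{cases} \]
Then $G(\bfx') = 0$ and $G(\bfy') = G(\bfz') = 1$, so $G$ is not semistrictly quasiconvex. To contradict $(a)$, we show that $f$ is.

Suppose $f(p) < f(q) \leq f(m)$ for some $m \in (p, q)$. A strictly larger value of $h$ gives a strictly larger value of $f$, so $h(p) \leq h(q) \leq h(m)$. Since $h$ is convex, these three values coincide. As $f(p) \neq f(q)$, they equal $c$, and $f(p) = 0$, $f(q) = f(m) = 1$. After applying an element of $\Gamma$, we may assume $m \in K$. Then $\ip{\omega_B}{m} = c$, while $\ip{\omega_B}{p}$ and $\ip{\omega_B}{q}$ are at most $c$. Both therefore equal $c$. Now \eqref{eq:face} gives $\pi_B q = \pi_B m = 0 \neq \pi_B p$, which contradicts the linearity of $\pi_B$.
\end{proof}

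For analytic systems, and so for all complete hyperbolic polynomials, both directions of the transfer can now be described exactly.

\begin{theorem} \label{thm:analytic}
Let $(\V, \W, \lambda)$ be an analytic semi-FTvN system over $\Gamma$ that satisfies \eqref{eq:kyfan}. Then each of the ten properties in Definition~\ref{def:properties} passes from every $\Gamma$-invariant $f$ to $G = f \circ \lambda$. Moreover, the following are equivalent:
\begin{itemize}
\item[$(a)$] Each of the ten properties passes from $G$ to $f$, for every $\Gamma$-invariant $f$.
\item[$(b)$] Quasiconvexity passes from $G$ to $f$, for every $\Gamma$-invariant $f : \W \to \R$.
\item[$(c)$] Any two points of $K$ have strongly commuting preimages under $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:transfer} and \ref{thm:semistrict}, the first assertion follows once we verify the cancellation property. Assume \eqref{eq:cancel}, let $H$ be as in Lemma~\ref{lem:segment}, and put
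\[ \Theta(p, t) = \prod_{\gamma \in \Gamma}\Big[\big(\ip{\omega_B}{\gamma p} - H(\bfy) - tH(\bfx)\big)^2 + \norm{\pi_B\gamma p}^2\Big], \qquad q_t = \lambda(\bfy + t\bfx). \]
As a polynomial in $t$, $\Theta$ has $\Gamma$-invariant polynomials in $p$ as coefficients. Thus $t \mapsto \Theta(q_t, t)$ is analytic. It vanishes on $[0,1]$ by Lemma~\ref{lem:segment}, and hence everywhere. So for each $t > 0$ there is a $\gamma \in \Gamma$ with
\[ \pi_B\gamma q_t = 0 \quad \text{and} \quad \ip{\omega_B}{\gamma q_t} = H(\bfy) + tH(\bfx) = \ip{\omega_B}{q_t}. \]
By \eqref{eq:face}, $\pi_B q_t = 0$. Since $q_t/t \to \lambda(\bfx)$ as $t \to \infty$, we obtain $\pi_B\lambda(\bfx) = 0$.

The implication $(a) \Rightarrow (b)$ is clear.

$(b) \Rightarrow (c)$. Suppose that distinct unit vectors $u, v \in K$ have no strongly commuting preimages. Put $c = 1 + \ip{u}{v}$ and
\[ D_0 = \set{p \in K}{\ip{u + v}{p} < c} \cup \{u, v\}. \]
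This set does not contain $(u+v)/2$. We claim that $\lambda^{-1}(D_0)$ is nevertheless convex. Otherwise it contains distinct points $\bfx, \bfy$ but not some $\bfz = (1-\alpha)\bfx + \alpha\bfy$ with $\alpha \in (0,1)$. With $w = (1-\alpha)\lambda(\bfx) + \alpha\lambda(\bfy)$, inequality \eqref{eq:kyfan} gives
\[ c \leq \ip{u + v}{\lambda(\bfz)} \leq \ip{u + v}{w} \leq c. \]
Hence $\lambda(\bfx), \lambda(\bfy) \in \{u, v\}$, and the nonnegative numbers $\ip{u}{w - \lambda(\bfz)}$ and $\ip{v}{w - \lambda(\bfz)}$ both vanish. It follows that $\ip{w}{w - \lambda(\bfz)} = 0$, so $\norm{w} \leq \norm{\bfz}$. By \eqref{eq:norms} and Proposition~\ref{prop:basic}, $\bfx$ and $\bfy$ strongly commute and $\lambda(\bfx) \neq \lambda(\bfy)$. This contradicts the choice of $u, v$ and proves the claim.

The function $\varphi$ equal to $0$ on $D_0$ and to $1$ on $K \setminus D_0$ now violates $(b)$. Thus $(c)$ holds for distinct unit vectors. In particular, every unit vector of $K$ lies in $\lambda(\V)$; if there is only one, this is so because $\V \neq \{0\}$. Positive homogeneity gives $(c)$ in general.

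$(c) \Rightarrow (a)$. Let $p_t = (1-t)p_0 + tp_1$ be a line in $\W$. The finitely many convex cones $\gamma K$ cover $\W$, so there are $\gamma \in \Gamma$ and $t_0 < t_1$ with $\gamma p_t \in K$ for $t \in [t_0, t_1]$. Choose strongly commuting preimages $\bfx_{t_0}, \bfx_{t_1}$ of $\gamma p_{t_0}, \gamma p_{t_1}$, and extend them to an affine map $t \mapsto \bfx_t$ on $\R$. By Proposition~\ref{prop:basic}, $\norm{\bfx_1 - \bfx_0} = \norm{p_1 - p_0}$, and $\lambda(\bfx_t) = \gamma p_t$ on $[t_0, t_1]$. By analyticity, $\theta(\lambda(\bfx_t)) = \theta(p_t)$ for all $t \in \R$ and all invariant polynomials $\theta$. These polynomials separate the orbits of a finite group, so $\lambda(\bfx_t) = p_t^\downarrow$ for all $t$. Thus the restriction of $f$ to any line is an isometric copy of a restriction of $G$ to a line, domains included. This proves $(a)$.
\end{proof}

\begin{corollary} \label{cor:jordan}
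Let $\V$ be a Euclidean Jordan algebra of rank $n$, and let $f$ be any symmetric real function on a convex symmetric set $Q \subseteq \R^n$. Then $G = f \circ \lambda$ is semistrictly quasiconvex if and only if $f$ is. The same holds for pseudoconvexity and strict pseudoconvexity, with no assumption of differentiability or openness.
\end{corollary}

\begin{proof}
By Example~\ref{ex:hyperbolic}, Theorem~\ref{thm:analytic} applies. For a Jordan frame $\{\bfe_1, \ldots, \bfe_n\}$ and $u, v \in K$, the elements $\sum_i u_i\bfe_i$ and $\sum_i v_i\bfe_i$ verify condition $(c)$.
\end{proof}

\begin{remark}
Condition $(c)$ does not force the FTvN axiom. It holds on the symmetric tridiagonal $3 \times 3$ matrices, since they include the diagonal ones. However, the only tridiagonal matrices that commute with the adjacency matrix of the path on three vertices are its linear combinations with the identity. These do not realize every spectrum.
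\end{remark}

Our last example shows that analyticity cannot be dropped from either part of Theorem~\ref{thm:analytic}.

\begin{example} \label{ex:moreau}
Let $M$ be a closed convex cone in a Euclidean space $\V$, with polar cone $M^\circ$. By Moreau's decomposition, each $\bfx$ is uniquely $\bfx' + \bfx''$ with $\bfx' \in M$, $\bfx'' \in M^\circ$ and $\bfx' \perp \bfx''$. Put
\[ \lambda(\bfx) = \big(\norm{\bfx'}, \norm{\bfx''}\big) = \big(\operatorname{dist}(\bfx, M^\circ), \operatorname{dist}(\bfx, M)\big). \]
Since $\ip{\bfx}{\bfy} \leq \ip{\bfx'}{\bfy'} + \ip{\bfx''}{\bfy''}$, this is a semi-FTvN system over the group of sign changes of $\R^2$. Both coordinates of $\lambda$ are sublinear, so \eqref{eq:kyfan} holds.

First take $\V = \R^3$ and $M = \R \times \R_+ \times \{0\}$, so that $M^\circ = \{0\} \times (-\R_+) \times \R$. Given $\bfx$, let $\bfe'$ and $\bfe''$ be the unit vectors along $\bfx'$ and $\bfx''$, with $\bfe' = (1,0,0)$ if $\bfx' = 0$ and $\bfe'' = (0,0,1)$ if $\bfx'' = 0$. They are orthogonal in every case. For $u \in \R^2_+$, the point $u_1\bfe' + u_2\bfe''$ lies in $\lambda^{-1}(u)$ and strongly commutes with $\bfx$. Hence this is an FTvN system with range $\R^2_+$. (Equidistant decompositions of this kind are known in the theory of submetries; cf.\ \cite{kl}.) The characteristic function $f$ of the axis $u_2 = 0$ is invariant and semistrictly quasiconvex. But $G$ is the characteristic function of $M$, and it takes the values $0, 1, 1$ at $(0,-1,0)$, $(0,0,0)$, $(0,1,0)$. So $G$ is not semistrictly quasiconvex.

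Next take $\V = \R^2$ and $M = \R_+ \times \{0\}$. Then $\lambda$ is the identity on $\R^2_+$, so condition $(c)$ holds. Let $f$ vanish at $(\pm 1, 0)$ and equal $1$ elsewhere. Then $G$ vanishes only at $(1,0)$, so $G$ is quasiconvex although $f$ is not.
\end{example}

\section{Concluding remarks}

The transfer principles of \cite{jeong} do not depend on the Jordan structure. They hold in both directions on FTvN systems, and their forward direction on semi-FTvN systems is governed by the Ky Fan inequality. Semistrict quasiconvexity on its own requires the cancellation property in addition. Euclidean Jordan algebras and hyperbolic polynomials have this property, while some FTvN systems lack it.

Two questions are not settled here. Theorem~\ref{thm:semistrict} assumes that the reference system comes from a finite reflection group, and we do not have a criterion for an arbitrary reference system. Also, we have not characterized the converse principles for semi-FTvN systems that are neither analytic nor FTvN. Example~\ref{ex:moreau} shows that condition $(c)$ of Theorem~\ref{thm:analytic} is not sufficient for them.

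\end{document}
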